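# A randomized multigrid method for variational inequalities with arbitrary convex nodal constraints

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Multigrid (MG) methods reduce the error of a linear elliptic problem with $N$ nodes by a fixed factor in $O(N)$ operations. It is an old goal to do the same for variational inequalities. Tai [16, 17] approached it by writing the constraint set as a sum of simple convex sets. For the obstacle problem with $J$ levels and mesh size $h$, his MG algorithms halve the energy error in $O(\tilde c_d^2J)$ cycles, where $\tilde c_d$ is of order $1$, $|\log h|^{1/2}$ and $h^{-1/2}$ in dimension $d=1,2,3$. The decomposition is built from local minima of the iterate, so it is tied to scalar bounds. In phase field models, frictional contact and tensor valued problems, the unknown has $p$ components and each node carries its own convex set or convex function.

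In this work we decompose the multiplier and visit its pieces in random order. We consider linear elements on uniformly refined meshes, and operators that are strongly monotone and Lipschitz continuous in $H^1$. The constraints are arbitrary closed convex sets $K_x\subset\mathbb R^p$ at the nodes $x$, used only through their Euclidean projections. Maximal monotone nodal terms are covered as well. Put

$$
b_d=\begin{cases}h^{-1/2}&\text{if } d=1,\\ |\log h|^{1/2}&\text{if } d=2,\\ 1&\text{if } d=3.\end{cases}
$$

We prove the following, with constants independent of $h$, of $p$, of the constraints and of the initial guess.

- A randomized MG method reduces the root mean square $H^1$ error by a factor $\varepsilon$ with $O(b_dN\log(1/\varepsilon))$ projections.
- For $d=3$ the rate per cycle is mesh independent, and a cycle costs one evaluation of the operator, $O(N)$ projections and $O(pN)$ arithmetic operations. For minimization problems, the expected energy error of the feasible iterates decreases by a fixed factor.
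- For small $h$ and $\varepsilon$, every deterministic or randomized method that sees the constraints only through projections needs at least $c\,b_dN\log(1/\varepsilon)$ of them in the worst case. This lower bound requires $p$ to be large, depending on $h$ and $\varepsilon$.

Thus, in this projection model and uniformly in $p$, the efficiency of linear MG is attainable in three dimensions and unattainable in one or two. The optimal factors $b_d$ are the factors $\tilde c_d$ in reverse order.

Rate estimates for scalar obstacles can be found in [1, 8, 16]. Park [13] recently showed that the worst case reduction factor of standard monotone MG is $1-\Theta(J^{-2})$ for $d=2$ and $1-\Theta(h^{2/3})$ for $d=3$. For one scalar obstacle and a sparse graph Laplacian, Chen, Peng and Wang [4] give a randomized algorithm of cost $O(N\log^8N\log(1/\varepsilon))$. Constraints confined to the boundary were treated by Schöberl [14]. For general nodal convex terms, the MG method of [9] converges globally, but without a rate estimate. We know of no published method of linear cost for general constraints in a three dimensional volume.

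Several tools are borrowed. The outer iteration uses an inexact projection in the norm of a preconditioner, as in [14]. The inner iteration is a randomized relative of Dykstra's method [7], and its form and analysis follow the stochastic dual and primal-dual methods of [5, 15, 19]. Random orderings for linear Schwarz methods were studied in [10]. The lower bound adapts the hidden chains of Woodworth and Srebro [18]. What is new is the uniformly stable splitting of the multiplier in three dimensions, a coloring that makes its cost linear, and the identification of $b_d$ as the exact factor.

**2. A dual constraint decomposition algorithm.** Let $\mathcal N$ be a set of $N$ nodes and $V$ the space of functions $v:\mathcal N\to\mathbb R^p$. We identify $V'$ with $V$ through $\langle\lambda,v\rangle=\sum_x\lambda(x)\cdot v(x)$ and write $|v|^2=\langle v,v\rangle$. Given $A:V\to V'$ and maximal monotone operators $\beta_x$ on $\mathbb R^p$, we seek $u^*\in V$ with

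$$
0\in A(u^*)(x)+\beta_x(u^*(x)),\qquad\forall x\in\mathcal N.\tag{2.1}
$$

A *projection* means one evaluation of a resolvent $(I+t\beta_x)^{-1}$, $t>0$. If $\beta_x$ is the normal cone of a nonempty closed convex set $K_x$, this is the Euclidean projection onto $K_x$, and (2.1) is the variational inequality over $K=\prod_xK_x$. If $A=F'$ and $\beta_x=\partial G_x$ with $G_x$ proper, convex and lower semicontinuous, then (2.1) is the problem

$$
\min_{v\in V}\mathcal F(v),\qquad \mathcal F=F+G,\quad G(v)=\sum_xG_x(v(x)).\tag{2.2}
$$

A space decomposition of $V$ enters only through its linear additive Schwarz operator. We therefore let $B:V'\to V$ be any symmetric positive definite operator, and set $\|v\|^2=\langle B^{-1}v,v\rangle$ and $\|\lambda\|_*^2=\langle\lambda,B\lambda\rangle$.

Divide the nodes into $m$ colors, some of which may be empty. Let $R_i\lambda$ equal $\lambda$ at the nodes of color $i$ and vanish elsewhere. Our first assumption is that there are constants $\mu>0$ and $C_1\ge1$ with

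$$
\mu|\lambda|^2\le\|\lambda\|_*^2,\qquad \|R_i\lambda\|_*^2\le C_1^2\mu|R_i\lambda|^2,\qquad\forall\lambda\in V',\ 1\le i\le m.\tag{2.3}
$$

It implies $\sum_i\|R_i\lambda\|_*^2\le C_1^2\|\lambda\|_*^2$. This is the stability condition of [17] posed in the dual space, where the $R_i$ are linear and do not depend on the constraints. No strengthened Cauchy–Schwarz inequality between the colors is needed. Our second assumption is that, for some $0<\kappa\le L$ and all $u,v\in V$,

$$
\langle A(u)-A(v),u-v\rangle\ge\kappa\|u-v\|^2,\qquad\|A(u)-A(v)\|_*\le L\|u-v\|.\tag{2.4}
$$

Take $\omega=1/L$ and $q=1-\kappa/L$ for problem (2.2). Otherwise take $\omega=\kappa/L^2$ and $q=(1-\kappa^2/L^2)^{1/2}$. It is standard that $I-\omega BA$ has Lipschitz constant $q$ in $\|\cdot\|$. By Minty's theorem, for every $u\in V$ there is a unique pair $(\bar u,\bar\lambda)$ with

$$
\bar u+B\bar\lambda=u-\omega BA(u),\qquad\bar\lambda(x)\in\omega\beta_x(\bar u(x))\quad\forall x,\tag{2.5}
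$$

and $\bar u$ is a nonexpansive function of the right hand side. Hence $u\mapsto\bar u$ is a contraction, its fixed point is the unique solution of (2.1), and

$$
\|\bar u-u^*\|\le q\|u-u^*\|.\tag{2.6}
$$

One cycle of our method approximates $\bar u$ as follows.

**Algorithm 1** *Let $u\in V$ and an integer $n\ge1$ be given. Put $\sigma=2C_1\mu$ and $\alpha=1/(C_1m)$. Start with $v=w=u$ and $\lambda=-\omega A(u)$. Draw $t$ uniformly from $\{0,\dots,n-1\}$ and repeat the following step $t$ times.*

*Draw a color $i$ uniformly and independently. At the nodes of this color compute*

$$
\hat w(x)=(I+\sigma\omega\beta_x)^{-1}\big(w(x)+\sigma\lambda(x)\big).\tag{2.7}
$$

*With $r_i=\sigma^{-1}R_i(w-\hat w)$, update in this order*

$$
\lambda\leftarrow\lambda+r_i,\qquad v\leftarrow v-Br_i,\qquad w\leftarrow\frac{w-C_1^{-1}Br_i+\alpha v}{1+\alpha}.\tag{2.8}
$$

*After the last step, evaluate (2.7) at all nodes and return $w$ and $\hat w$.*

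The output $\hat w$ satisfies the constraints, while $u$ and $w$ need not. We write $\mathbb E$ for the expectation over the random draws.

**Theorem 2.1** *Let (2.3) and (2.4) hold. For every $u\in V$, the outputs of Algorithm 1 satisfy*

$$
\big(\mathbb E\|w-u^*\|^2\big)^{1/2}\le\Big(q+\sqrt{6C_1m/n}\Big)\|u-u^*\|,\tag{2.9}
$$

$$
\big(\mathbb E\|\hat w-u^*\|^2\big)^{1/2}\le\Big(q+\sqrt{54C_1^2m/n}\Big)\|u-u^*\|.\tag{2.10}
$$

*For problem (2.2), if $\mathcal F(u)<\infty$ and $n\ge27C_1^2m$, then*

$$
\mathbb E\,\mathcal F(\hat w)-\mathcal F(u^*)\le\Big(1-\frac{\kappa}{2L}\Big)\big(\mathcal F(u)-\mathcal F(u^*)\big).\tag{2.11}
$$

*Proof.* In any state $(v,w,\lambda)$ of the algorithm, define $\hat w$ by (2.7) at all nodes and put

$$
r=\sigma^{-1}(w-\hat w),\qquad y=w-\bar u,\qquad z=\lambda-\bar\lambda.
$$

By (2.7), $(\lambda+r)(x)\in\omega\beta_x(\hat w(x))$. The monotonicity of $\beta_x$ gives

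$$
s_i:=\langle R_i(z+r),y-\sigma r\rangle\ge0,\qquad s:=\sum_is_i=\langle\lambda+r-\bar\lambda,\hat w-\bar u\rangle.
$$

The sum $v+B\lambda$ never changes, so $v-\bar u=-Bz$ by (2.5). Consider

$$
\Phi=\|y+\alpha(w-v)\|^2+2\mu|z|^2.
$$

Initially $\|y\|=\|z\|_*=\|u-\bar u\|$, and (2.3) gives $\Phi\le3\|u-\bar u\|^2$. Since $w-v=y+Bz$, in every state

$$
\Phi\ge\|y\|^2+2\mu|z|^2+2\alpha\|y\|^2+2\alpha\langle z,y\rangle.\tag{2.12}
$$

By (2.8), a step with color $i$ produces the value $\Phi_i=\|y-C_1^{-1}Br_i\|^2+2\mu|z+r_i|^2$. Expanding, and using $2\mu C_1=\sigma$ and (2.3), we get

$$
\begin{aligned}
C_1\big(\Phi_i-\|y\|^2-2\mu|z|^2\big)&=-2\langle r_i,y\rangle+2\sigma\langle z,r_i\rangle+\sigma|r_i|^2+C_1^{-1}\|r_i\|_*^2\\
&=2\langle R_iz,y\rangle-2s_i-\sigma|r_i|^2+C_1^{-1}\|r_i\|_*^2\\
&\le2\langle R_iz,y\rangle-2s_i-\tfrac\sigma2|r_i|^2.
\end{aligned}
$$

Average over $i$ and subtract (2.12). The terms $\langle z,y\rangle$ cancel, leaving

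$$
\frac1m\sum_{i=1}^m\Phi_i\le\Phi-\alpha\Delta,\qquad\Delta=2\|y\|^2+2s+\tfrac\sigma2|r|^2.
$$

We sum the expectations of this inequality over $n$ steps. Since $\Phi\ge0$ and $t$ is uniform and independent of the colors, the final state satisfies

$$
\mathbb E\Delta\le\frac{3C_1m}{n}\|u-\bar u\|^2.\tag{2.13}
$$

By (2.6), $\|u-\bar u\|\le2\|u-u^*\|$. So (2.9) follows from (2.13), (2.6) and Minkowski's inequality.

The first part of (2.3) means $B^{-1}\le\mu^{-1}I$. Hence $\|\sigma r\|^2\le 4C_1\cdot\frac\sigma2|r|^2$. As $\hat w-\bar u=y-\sigma r$, the Cauchy–Schwarz inequality gives $\|\hat w-\bar u\|^2+2s\le(\frac12+4C_1)\Delta\le\frac92C_1\Delta$. Therefore

$$
\mathbb E\big(\|\hat w-\bar u\|^2+2s\big)\le\frac{27C_1^2m}{2n}\|u-\bar u\|^2,\tag{2.14}
$$

which yields (2.10) in the same way.

For problem (2.2), $\bar u$ minimizes

$$
Q(v)=F(u)+\langle F'(u),v-u\rangle+\tfrac L2\|v-u\|^2+G(v),
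$$

and $\mathcal F(v)\le Q(v)\le\mathcal F(v)+\frac{L-\kappa}2\|v-u\|^2$. The derivative of $Q-G$ at $\bar u$ is $-L\bar\lambda$, and $L(\lambda+r)\in\partial G(\hat w)$. Thus $Q(\hat w)-Q(\bar u)\le\frac L2(\|\hat w-\bar u\|^2+2s)$. By (2.14) and the strong convexity of $Q$,

$$
\mathbb E\,\mathcal F(\hat w)\le Q(\bar u)+\tfrac L4\|u-\bar u\|^2\le\tfrac12\big(Q(\bar u)+\mathcal F(u)\big).
$$

Finally, the strong convexity of $\mathcal F$ gives

$$
Q(\bar u)\le Q\big(u+\tfrac\kappa L(u^*-u)\big)\le\mathcal F(u)-\tfrac\kappa L\big(\mathcal F(u)-\mathcal F(u^*)\big),
$$

and (2.11) follows. ∎

**3. Applications to finite elements.** Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded Lipschitz polyhedral domain with a simplicial mesh $\mathcal T_0$. Let $\Gamma$ be a nonempty union of its boundary faces. The mesh $\mathcal T_j$ is obtained by regular refinement of each element of $\mathcal T_{j-1}$ into $2^d$ children. We assume that the meshes are uniformly shape regular, with element diameters comparable to $h_j=2^{-j}$.

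Let $\mathcal M_j$ be the space of continuous piecewise linear functions on $\mathcal T_j$ that vanish on $\Gamma$, with nodal basis $\{\phi_j^k\}$. Fix $J\ge2$ and put $h=h_J$ and $V=\mathcal M_J^p$. Then $\mathcal N$ consists of the $N\simeq h^{-d}$ vertices of $\mathcal T_J$ outside $\Gamma$. With $a(u,v)=\int_\Omega\nabla u:\nabla v\,dx$ and $|v|_1^2=a(v,v)$, we assume that for all $u,v,w\in V$,

$$
\langle A(u)-A(v),u-v\rangle\ge\kappa_0|u-v|_1^2,\qquad\langle A(u)-A(v),w\rangle\le L_0|u-v|_1|w|_1,\tag{3.1}
$$

where $\kappa_0>0$. From now on, $c$ and $C$ are positive constants depending only on $\Omega$, $\Gamma$, $\mathcal T_0$, the shape regularity and $L_0/\kappa_0$.

Condition (3.1) covers uniformly elliptic diffusion, coercive convection–diffusion and, by Korn's inequality, linear elasticity. The nodal terms may be obstacles, the Gibbs simplex, the cone of positive semidefinite matrices, or Signorini conditions with Tresca friction. They may vary arbitrarily from node to node.

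**3.1. General space decompositions.** The inverse inequality and the discrete Sobolev inequality read

$$
|v|_1^2\le Ch^{d-2}|v|^2,\qquad|v(x)|^2\le Cb_d^2h^{2-d}|v|_1^2.\tag{3.2}
$$

The constant in the second inequality is of order $\tilde c_d^2$. The dual decomposition depends only on the product of the two constants, which is of order $b_d^2$.

Indeed, suppose that $\gamma_0|v|_1^2\le\|v\|^2\le\gamma_1|v|_1^2$, and give each node its own color. By duality, (3.2) gives (2.3) with $\mu=ch^{2-d}/\gamma_1$ and $C_1^2=Cb_d^2\gamma_1/\gamma_0$. Moreover, (2.4) holds with $L/\kappa=L_0\gamma_1/(\kappa_0\gamma_0)$.

For the standard two-level additive Schwarz operator with subdomain size $H$ and overlap $\delta$, one has $\gamma_1/\gamma_0=O(1+H/\delta)$ [6]. So the factor in (2.11) does not depend on $H/h$. However, every inner step applies $B$, which is expensive in general. We now construct a decomposition for which the steps are cheap.

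**3.2. Multigrid decomposition and its colors.** We take the operator of [3],

$$
B\lambda=\sum_{j=0}^Jh_j^{2-d}\sum_k\Big(\sum_{x\in\mathcal N}\phi_j^k(x)\lambda(x)\Big)\phi_j^k.\tag{3.3}
$$

It is known that $c|v|_1^2\le\langle B^{-1}v,v\rangle\le C|v|_1^2$ uniformly in $J$, see [2, 12]. This holds for each component, hence uniformly in $p$. Thus (2.4) holds with $L/\kappa\le C$, and $q\le1-c$.

Number the children of each element by $0,\dots,2^d-1$. An element of $\mathcal T_j$ then has an address $(\tau_0;a_1,\dots,a_j)$ with $\tau_0\in\mathcal T_0$. Assign to each node $x$ one element $\tau(x)\in\mathcal T_J$ of which it is a vertex, and let $\ell(x)\in\{0,\dots,d\}$ be its local vertex number.

Choose a set of levels $\mathcal J\subset\{1,\dots,J\}$. The *reduced address* of an element is its address with $a_l$ replaced by $\lfloor a_l/2\rfloor$ for all $l\in\mathcal J$. The *color* of $x$ consists of $\ell(x)$ and the reduced address of $\tau(x)$. Put

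$$
\nu_j=2^{\#\{l\in\mathcal J:\ l>j\}},\qquad0\le j\le J.
$$

There are $m=(d+1)\#\mathcal T_J/\nu_0\le CN/\nu_0$ colors.

For a given color, consider the elements of all levels whose reduced address is an initial part of the reduced address of that color. They form a tree, which branches in two exactly at the levels in $\mathcal J$. It has $\nu_0/\nu_j$ elements on level $j$. Each of them contains $\tau(x)$ for at most $\nu_j$ nodes $x$ of the color.

**Lemma 3.1** *For these colors, (2.3) holds with $\mu=h^{2-d}$ and $C_1^2=C\sum_{j=0}^J2^{(2-d)(J-j)}\nu_j$.*

*Proof.* By (3.3),

$$
\|\lambda\|_*^2=\sum_{j=0}^Jh_j^{2-d}\sum_k\Big|\sum_x\phi_j^k(x)\lambda(x)\Big|^2.
$$

The term $j=J$ equals $\mu|\lambda|^2$, which proves the first inequality.

Let $S$ be the set of nodes of one color. If $\phi_j^k(x)>0$, then the ancestor of $\tau(x)$ on level $j$ lies in the support of $\phi_j^k$. This support has at most $C$ elements, so $\sum_{x\in S}\phi_j^k(x)\le C\nu_j$. The Cauchy–Schwarz inequality and $\sum_k\phi_j^k\le1$ now give

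$$
\sum_k\Big|\sum_{x\in S}\phi_j^k(x)\lambda(x)\Big|^2\le C\nu_j\sum_k\sum_{x\in S}\phi_j^k(x)|\lambda(x)|^2\le C\nu_j\sum_{x\in S}|\lambda(x)|^2.
$$

Multiply by $h_j^{2-d}=2^{(2-d)(J-j)}\mu$ and sum over $j$. ∎

**3.3. Implementation.** A *vector operation* is a linear combination of two vectors in $\mathbb R^p$. Index operations and random draws are counted at unit cost.

**Lemma 3.2** *For $n\ge m$, Algorithm 1 can be carried out with one evaluation of $A$, at most $CNn/m$ projections, and at most $CN(n/m)\sum_{j=0}^J\nu_j^{-1}$ vector operations.*

*Proof.* As in [11], we avoid the global averaging in (2.8) by storing $w=v+\theta g$ with a scalar $\theta$. Initially $\theta=1$ and $g=0$. The update of $w$ is equivalent to

$$
g\leftarrow g+(1-C_1^{-1})\theta^{-1}Br_i,\qquad\text{followed by}\qquad\theta\leftarrow\theta/(1+\alpha).
$$

We store $v=\sum_jv_j$ through the nodal values of $v_j\in\mathcal M_j^p$, starting from $v_J=u$ and $v_j=0$ for $j<J$. We store $g$ in the same way. A step must evaluate these sums at the nodes of one color and add multiples of $Br_i$ to them.

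For the evaluation we descend the tree of the color. On an element of level $j$, the function $v_0+\dots+v_j$ is affine. Its $d+1$ vertex values are found by interpolating from the parent and adding the values of $v_j$.

For the update we ascend the tree. For each element $\tau$ and each of its barycentric coordinates $\varphi$, we compute the moment

$$
\sum_{x:\ \tau(x)\subset\tau}\varphi(x)r_i(x).
$$

On a child of $\tau$, the function $\varphi$ is a linear combination of the barycentric coordinates of that child. So the moments of $\tau$ follow from those of its children. The coefficient of $\phi_j^k$ in (3.3) is $h_j^{2-d}$ times the sum of the level $j$ moments belonging to its vertex, and these contributions are added element by element.

Both passes need at most $C$ vector operations per element of the tree. One step therefore costs at most $C\nu_0\sum_j\nu_j^{-1}$ vector operations and $\nu_0\le CN/m$ projections. The initialization, the final summation of the levels and the final evaluation of (2.7) cost $O(N)$. ∎

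Each step is thus an additive V-cycle restricted to one thin tree. Stability requires $\nu_j$ to grow more slowly than $(h_j/h)^{d-2}$, and linear cost requires $\sum_j\nu_j^{-1}\le C$. For $d=3$ both can be met.

**Theorem 3.3** *Let (3.1) hold. Let $p$, the maximal monotone operators $\beta_x$ and the initial guess $u\in V$ be arbitrary, and let $0<\varepsilon\le1/2$. Take $n=\lceil24C_1m/(1-q)^2\rceil$ and use $w$ as the next iterate. Then $O(\log(1/\varepsilon))$ cycles of Algorithm 1 give*

$$
\mathbb E|w-u^*|_1^2\le\varepsilon^2|u-u^*|_1^2.\tag{3.4}
$$

*Each cycle evaluates $A$ once, and its remaining cost is as follows.*

| $d$ | $\mathcal J$ | projections | vector operations |
|---|---|---|---|
| 1 | empty | $O(Nh^{-1/2})$ | $O(NJh^{-1/2})$ |
| 2 | empty | $O(NJ^{1/2})$ | $O(NJ^{3/2})$ |
| 2 | the finest $\lceil\log_2J\rceil$ levels | $O(NJ)$ | $O(NJ)$ |
| 3 | the even levels | $O(N)$ | $O(N)$ |

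*For $d=3$, after increasing $n$ by a constant factor, the same holds with the feasible iterates $\hat w$ in place of $w$. For problem (2.2) with $\mathcal F(u)<\infty$, each such cycle satisfies*

$$
\mathbb E\,\mathcal F(\hat w)-\mathcal F(u^*)\le(1-c)\big(\mathcal F(u)-\mathcal F(u^*)\big).
$$

*Proof.* The factor in (2.9) is at most $(1+q)/2\le1-c$. Conditioning on the earlier cycles and using the norm equivalence, we obtain (3.4). Since $n/m\le CC_1$, it remains to evaluate the sums in Lemmas 3.1 and 3.2.

If $\mathcal J$ is empty, then $\nu_j=1$. Hence $C_1\le Cb_d$ and $\sum_j\nu_j^{-1}=J+1$.

In the third row, $\min(2^{J-j},J)\le\nu_j\le2J$. Hence $C_1\le CJ$ and $\sum_j\nu_j^{-1}\le4$.

In the last row, $\nu_j\simeq2^{(J-j)/2}$. Both sums are then bounded by $C\sum_{l\ge0}2^{-l/2}$. As $C_1\le C$, the assertions about $\hat w$ follow from (2.10) and (2.11). ∎

For $d\le2$, (2.10) shows that $O(\log C_1)$ further cycles give a feasible $\hat w$ of the same accuracy. By Markov's inequality, $O(\log(1/\eta))$ further cycles turn (3.4) into an error bound that holds with probability $1-\eta$.

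The steps of a cycle are sequential, and we make no claim about parallel efficiency. The constants have not been optimized or tested numerically.

**4. A lower bound.** We now show that the factor $b_d$ cannot be improved. Consider the model problem

$$
u^*\in K=\prod_xK_x,\qquad a(u^*,v-u^*)\ge f(v-u^*),\quad\forall v\in K,\tag{4.1}
$$

where each $K_x$ is closed and convex and contains the initial guess $0$.

A *method with $T$ projections* knows the mesh, $p$ and $f$. At most $T$ times, it chooses a node $x$ and a point of $\mathbb R^p$ and receives the projection of this point onto $K_x$. It then returns some $w\in V$. Its choices may be any measurable functions of the earlier answers and of a random seed. In particular, linear solves and coarse mesh computations are free.

**Theorem 4.1** *For every sufficiently small $h$ and every $T\ge0$ there is a number $p_0$ with the following property. If $p\ge p_0$, then for every method with $T$ projections there is a problem (4.1) with $u^*\ne0$ and*

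$$
\mathbb E|w-u^*|_1^2\ge c\,\exp\Big(-\frac{CT}{b_dN}\Big)|u^*|_1^2.
$$

Consequently, for $\varepsilon$ below a fixed constant, a method that achieves (3.4) for all $p$ needs $T\ge c\,b_dN\log(1/\varepsilon)$. This matches Theorem 3.3. The theorem makes no assertion about fixed $p$, and in particular none about scalar obstacles.

**4.1. Neighboring nodes.** Define $g_x\in\mathcal M_J$ by $a(g_x,v)=v(x)$ for all $v\in\mathcal M_J$. For distinct nodes $x,x'$, let $\vartheta\in(0,\pi/2]$ be the angle, in the inner product $a$, between the lines spanned by $g_x$ and $g_{x'}$. Put $\rho=\cos\vartheta/(1+\sin\vartheta)<1$. Then

$$
(1+\rho^2)\cos\vartheta=2\rho,\qquad\rho^2=\frac{1-\sin\vartheta}{1+\sin\vartheta}.\tag{4.2}
$$

**Lemma 4.2** *For small $h$ there are $M\ge cN$ disjoint pairs of nodes with $\rho\ge\rho_*:=e^{-C/b_d}$.*

*Proof.* Fix a ball of radius $2r_0$ in $\Omega$. The concentric ball of radius $r_0$ contains at least $cN$ nodes. It suffices to find a suitable neighbor $x'$ for each such node $x$. Each node has boundedly many neighbors, so a greedy selection then gives the disjoint pairs.

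Let $d\le2$ and let $x'$ be any neighbor. From $|v(x)-v(x')|\le Ch^{1-d/2}|v|_1$ we get $|g_x-g_{x'}|_1\le Ch^{1-d/2}$. On the other hand,

$$
|g_x|_1\ge v(x)/|v|_1\ge c\,b_dh^{1-d/2}.
$$

Here $v$ is the interpolant of $(1-|\cdot-x|/r_0)_+$ if $d=1$, and of $\min\{1,\log_+(r_0/|\cdot-x|)/\log(r_0/h)\}$ if $d=2$. Hence $\sin\vartheta\le C/b_d\le1/2$ for small $h$, and (4.2) gives $\rho^2\ge e^{-3\sin\vartheta}$.

Let $d=3$. Write $\phi_x$ for the fine nodal basis and $a_{xy}=a(\phi_x,\phi_y)$. We have $|a_{xy}|\le Ch$, $a_{xx}\ge ch$ and $\sum_ya_{xy}=0$. So some neighbor $y$ has $|a_{xy}|\ge ch$.

The function $v=\phi_x-a_{xy}a_{yy}^{-1}\phi_y$ satisfies $v(x)=1$ and $|v|_1^2\le(1-c)a_{xx}$. Since $g_x(x)=|g_x|_1^2\ge|v|_1^{-2}$, it follows that $a_{xx}g_x(x)\ge1+c$. But $\sum_ya_{xy}g_x(y)=1$, so some neighbor $x'$ has

$$
|a(g_x,g_{x'})|=|g_x(x')|\ge c/h.
$$

By (3.2), $|g_x|_1|g_{x'}|_1\le C/h$. Thus $\rho\ge\frac12\cos\vartheta\ge c$. ∎

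**4.2. Proof of Theorem 4.1.** We place a chain of constraints on each pair, in such a way that one projection uncovers at most two of its links.

*The chain of one pair.* Take a pair $\{x_0,x_1\}$ from Lemma 4.2. Choose real numbers $\zeta_0,\zeta_1$ so that $\xi_i=\zeta_ig_{x_i}$ satisfies $|\xi_i|_1=1$ and $a(\xi_0,\xi_1)=\cos\vartheta$. Extend $x_i$, $\zeta_i$ and $\xi_i$ to all $i\ge0$ with period two. Define $\gamma>0$ by $\gamma^2(1-2\rho\cos\vartheta+\rho^2)=1-\rho^2$. For an integer $k$ put

$$
t_i=\gamma(\rho^i-\rho^{k+1})\quad(0\le i\le k+1),\qquad u_i=t_i\xi_i-t_{i+1}\xi_{i+1}\quad(0\le i\le k).
$$

By (4.2), for $1\le i\le k$,

$$
\zeta_i(u_{i-1}-u_i)(x_i)=(t_{i-1}+t_{i+1})\cos\vartheta-2t_i=2\gamma(1-\cos\vartheta)\rho^{k+1}=:\eta>0.\tag{4.3}
$$

The function $\gamma\rho^i(\xi_i-\rho\xi_{i+1})$ has squared norm $(1-\rho^2)\rho^{2i}$, and it differs from $u_i$ by at most $2\gamma\rho^{k+1}$ in norm. Hence $\sum_{i=l}^k|u_i|_1^2\to\rho^{2l}$ as $k\to\infty$, for each fixed $l$. We fix $k$ so large that, for all pairs,

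$$
\sum_{i=0}^k|u_i|_1^2\le2,\qquad\sum_{i=2s+1}^k|u_i|_1^2\ge\tfrac12\rho_*^{4s+2}\quad(0\le s\le T).\tag{4.4}
$$

*The random problem.* Let $p\ge p_0=M(k+1)D$, where $D$ will be chosen last. Reserve a separate block of $D$ coordinates for each pair and each $i=0,\dots,k$. For each pair, let $e_0$ be a fixed unit vector in its block. Let $e_1,\dots,e_k$ be uniformly distributed unit vectors in their blocks, all independent, also across pairs. Define

$$
u^*=\sum_{\rm pairs}\sum_{i=0}^ku_ie_i,\qquad f(v)=\sum_{\rm pairs}a(t_0\xi_0e_0,v).
$$

The functional $f$ is not random. The numbers $|u^*|_1^2\in(0,2M]$ and $R=\max_x|u^*(x)|$ depend neither on the random vectors nor on $D$.

At an unpaired node, let $K_x$ be the ball $\{z:|z|\le R\}$. At a node $x$ of a pair, let $K_x$ consist of the points of this ball with

$$
\zeta_i\,z\cdot(e_{i-1}-e_i)\le\eta\qquad\text{for all }1\le i\le k\text{ with }x_i=x.\tag{4.5}
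$$

Then $0\in K$. By (4.3), $u^*\in K$ and $u^*$ satisfies (4.5) with equality. Since $t_{k+1}=0$,

$$
t_0\xi_0e_0-\sum_{i=0}^ku_ie_i=\sum_{i=1}^kt_i\xi_i(e_{i-1}-e_i).
$$

Hence, for every $v\in K$,

$$
f(v-u^*)-a(u^*,v-u^*)=\sum_{\rm pairs}\sum_{i=1}^kt_i\big(\zeta_i\,v(x_i)\cdot(e_{i-1}-e_i)-\eta\big)\le0.
$$

So $u^*$ solves (4.1).

*A modified run.* We may assume that the method always returns $w$ with $|w|_1\le|u^*|_1$, because projecting onto this ball does not increase the error. Run it with modified answers: at the $s$-th request made at either node of a pair, keep the ball but only those constraints (4.5) with $i\le2s$.

Before this request, the answers for this pair have used at most $e_0,\dots,e_{2s-2}$. At the node $x_1$, the new answer uses indices up to $2s-1$, and the omitted constraints involve only indices from $2s$ on. At the node $x_0$, it uses indices up to $2s$, and the omitted constraints involve only indices from $2s+1$ on. In both cases the omitted constraints involve only unused vectors.

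We may draw each vector when it is first used. Conditional on the seed and on the used vectors, the unused ones remain independent and uniform. For the answer $z$ and an omitted index $i$, the conditional second moment of $z\cdot(e_{i-1}-e_i)$ is therefore at most $R^2/D$. By Chebyshev's inequality, the probability that some answer violates an omitted constraint is at most

$$
\pi_D=\frac{TkR^2}{D}\max_{{\rm pairs},\,i}\frac{\zeta_i^2}{\eta^2}.
$$

If there is no violation, each answer lies in $K_x$ and is the projection onto a superset of $K_x$. It is then the true projection, and the true and modified runs coincide.

*The error.* Let $\tilde w$ be the output of the modified run and $s_P$ the number of its requests at the pair $P$. The vectors $e_i$ of this pair with $i>2s_P$ are unused, so they are conditionally independent with mean zero. The conditional mean square error is at least the conditional variance of $u^*$. By (4.4), $\sum_Ps_P\le T$ and Jensen's inequality,

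$$
\mathbb E|\tilde w-u^*|_1^2\ge\tfrac12\,\mathbb E\sum_P\rho_*^{4s_P+2}\ge\tfrac M2\rho_*^{4T/M+2}\ge\tfrac14\rho_*^{4T/M+2}|u^*|_1^2.
$$

The squared error never exceeds $4|u^*|_1^2$. Passing to the true run therefore lowers this bound by at most $4\pi_D|u^*|_1^2$. For $D$ large enough, independently of the method, we obtain

$$
\mathbb E|w-u^*|_1^2\ge\tfrac18\rho_*^{4T/M+2}|u^*|_1^2.
$$

This expectation includes the random vectors, so the inequality also holds for some fixed choice of them. Since $\rho_*=e^{-C/b_d}$, $b_d\ge1$ and $M\ge cN$, the theorem follows. ∎
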